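# The Weisfeiler–Lehman Kernel Distinguishes Every Property It Identifies, and No New Motif Count Can Be Added

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph kernel *identifies* a property if its exact feature vector determines the property. It *distinguishes* the property if a constant angle separates the graphs that have it from those that are far from having it. Guarantees for nearest neighbor learning require the second notion. We ask which kernels distinguish every property they identify. We show that, on bounded-degree graphs, the Weisfeiler–Lehman subtree kernel and the $k$-step random walk kernel do. Consequently, every property decided by a message passing network of fixed depth is testable with a constant number of queries. We then show that the Weisfeiler–Lehman kernel is maximal in this respect. Append to it any one linear combination of connected subgraph counts that color refinement does not already determine. For a suitable degree bound and depth, the new kernel identifies a property that no local kernel distinguishes and that takes linearly many queries to test.

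## 1 Introduction

Many methods for graph classification represent a graph by counts of local patterns. Their expressivity is usually measured by the pairs of graphs that receive different vectors. However, a classifier trained on few examples cannot rely on differences that vanish as the graphs grow. For this reason Kriege *et al.* [2018] separated the properties that a kernel identifies from those that it distinguishes, and they bounded the error of nearest neighbor classification for the latter. They noted that distinguishing implies identifying, and that the converse fails for the graphlet kernel and triangle-freeness.

We ask for which kernels the converse holds for *all* properties, and call such kernels *stable*. This is a strong demand. An identified property can depend on exact counts in any way, for instance on whether the number of vertices of some color is prime. Stability requires that a graph whose features are nearly right can be edited slightly so that they become exactly right. The obstacle is that correcting one neighborhood disturbs the adjacent ones.

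We prove that color refinement admits such corrections, and that they become impossible as soon as one new motif count is added.

### 1.1 Related Work

Newman and Sohler [2013] proved that every property of hyperfinite graphs is testable, and Adler and Stimpson [2026] obtained constant running time for logical properties of graphs with bounded components. These results restrict the input graphs, whereas we restrict the features. Adler *et al.* [2023] showed that first-order properties with prefix $\exists^*\forall^*$ are testable in the bounded-degree model, and they constructed a first-order property that is not testable with constantly many queries. This is the closest negative result. It implies that the $k$-disc kernel is unstable for large $k$, but it does not say which features cause instability.

The closest positive result is due to Gishboliner [2020], who repairs degree sequences and deduces that their properties are testable in the dense model. This corresponds to one round of color refinement. The reduction from color histograms to degree sequences appears in work on realizability [Kopczyński and Tan, 2015; Bordenave and Coste, 2019]. Graphs with equal histograms can be far apart, even for high-dimensional refinement [Pikhurko and Verbitsky, 2026]. We instead bound the distance to the *nearest* graph with a given histogram.

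Adding motif counts is a standard way to strengthen message passing [Barceló *et al.*, 2021; Bouritsas *et al.*, 2023]. Franks *et al.* [2024] study its effect on the margin of a given data set. The motif parameters determined by color refinement are known [Lanzinger and Barceló, 2024].

Our lower bound uses several known ideas. These are cone arguments and near-coverings from high-dimensional expansion [Gromov, 2010; Dinur and Meshulam, 2022], the rigidity of expanding group actions [Kun and Thom, 2019; Becker and Lubotzky, 2020; Ioana, 2020], and the placement of hard string problems on rigid graphs [Goldreich and Wigderson, 2021].

### 1.2 Our Contribution

- If the color histograms of two graphs of the same order and of degree at most $d$ have $\ell_1$-distance $t$, then $2d^3t$ edge modifications make them equal, whatever the number of rounds (Theorem 4.3).
- The Weisfeiler–Lehman subtree kernel and the $k$-step random walk kernel are stable (Theorems 4.4 and 4.5). This characterizes the properties they distinguish.
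- Every motif parameter not determined by color refinement destroys stability, whatever the signs of its coefficients, and yields a property that needs $\Omega(n)$ queries (Theorem 5.7 and Corollary 5.8).
- Properties decided by message passing networks of fixed depth, or defined in two-variable counting logic, are testable and learnable at a cost independent of the graph size (Section 6).

## 2 Preliminaries

Graphs are finite and simple, except for auxiliary graphs that are explicitly given loops. A *cycle* has no repeated vertices, while a *closed walk* may have some. We write $\hom(F,G)$ for the number of homomorphisms from $F$ to $G$. The direct product satisfies $\hom(F,G\times H)=\hom(F,G)\hom(F,H)$.

A *motif parameter* is a finite sum
$$f=\sum_F c_F\hom(F,\cdot)$$
with nonzero real coefficients, over pairwise non-isomorphic connected graphs $F$, its *patterns*. Every linear combination of subgraph counts or induced subgraph counts of connected graphs has this form [Curticapean *et al.*, 2017]. We call a pattern *cyclic* if it contains a cycle, and $f$ *cyclic* if it has such a pattern. Otherwise $f$ is *acyclic*. Throughout, $\ell$ is the largest order of a pattern.

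### 2.1 Definitions from Property Testing

All input graphs have degree at most $d$. Let $\mathcal P_n$ be the set of $n$-vertex graphs with property $\mathcal P$. An $n$-vertex graph is *$\varepsilon$-far* from $\mathcal P$ if more than $\varepsilon dn$ edge modifications are needed to reach $\mathcal P_n$. An *$\varepsilon$-tester* knows $n$ and may query the $i$-th neighbor of any vertex. With probability at least $2/3$, it accepts members of $\mathcal P$ and rejects $\varepsilon$-far graphs. Only queries are counted.

Let $\hat\kappa(G,H)$ be the cosine of the angle between the feature vectors of $G$ and $H$ under a kernel $\kappa$. We use the notions of Kriege *et al.* [2018], for a fixed $d$.

- The kernel *identifies* $\mathcal P$ if $\hat\kappa(G,H)<1$ whenever $G\in\mathcal P$ and $H\notin\mathcal P$ have the same order.
- It has a *margin at $\varepsilon$* if there is a $\delta>0$ such that $\hat\kappa(G,H)\le1-\delta$ for all $n$, all $G\in\mathcal P_n$ and all $\varepsilon$-far $H$ of order $n$.
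- It *distinguishes* $\mathcal P$ if it has a margin at every $\varepsilon>0$.

### 2.2 Graph Kernels

Color refinement starts with a constant coloring $l^0$ and sets
$$l^{i}(v)=\bigl(l^{i-1}(v),\{\!\{l^{i-1}(u):u\in N(v)\}\!\}\bigr).$$
The color $l^h(v)$ determines the ball of radius $h$ around $v$ in the universal covering tree [Angluin, 1980]. Let $\mathrm{wl}_h(G)$ be the histogram of $l^h$. The *Weisfeiler–Lehman subtree kernel* $\kappa^h_{\rm WL}$, $h\ge1$, has feature map $(\mathrm{wl}_0,\dots,\mathrm{wl}_h)$ [Shervashidze *et al.*, 2011]. We write $\kappa^h_f$ for the kernel with the one additional coordinate $f$.

The *$k$-step random walk kernel* has feature map $(\sqrt{\lambda_j}\,w_j)_{j=0}^k$, where $\lambda_j>0$ and $w_j$ counts the walks of length $j$. These three kernels have a coordinate proportional to $n$. Hence, for graphs of equal order, $\hat\kappa=1$ holds exactly when the feature vectors coincide.

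The *$k$-disc kernel* uses the frequencies of the isomorphism types of rooted balls of radius $k$. We call a kernel *local* if, for some $k$, its feature map is a linear function of the $k$-disc histogram and has norm $\Omega(n)$. Up to normalization, all the kernels above are local.

## 3 Stable Graph Kernels

**Definition 3.1.** A kernel is *stable* if, for every degree bound, it distinguishes every property that it identifies.

The graphlet kernel is not stable [Kriege *et al.*, 2018, Theorem 4.5]. Neither is the shortest path kernel, with disconnected pairs counted as in that paper. It identifies the property of having no edges, but the cosine between an edgeless graph and a perfect matching tends to $1$. In both cases one coordinate swamps the others under normalization. For local kernels we use a different obstruction.

**Lemma 3.2.** *If a local kernel has a margin at $\varepsilon$ for $\mathcal P$, then $\mathcal P$ has an $\varepsilon$-tester with constantly many queries.*

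*Proof.* The normalized feature vector is a Lipschitz function of the disc frequencies. So the frequencies of members and of $\varepsilon$-far graphs have $\ell_1$-distance at least some constant $\eta>0$. Estimate the frequencies to within $\eta/3$ by sampling vertices. Accept if the estimate is within $\eta/3$ of the frequencies of some graph in $\mathcal P_n$. □

| Kernel | Stable | Reference |
|---|---|---|
| Weisfeiler–Lehman | ✓ | Theorem 4.4 |
| $k$-step random walk | ✓ | Theorem 4.5 |
| Weisfeiler–Lehman with a cyclic $f$, large $h$ | ✗ | Theorem 5.7 |
| $k$-disc, large $k$ | ✗ | [Adler *et al.*, 2023] |
| Shortest path, graphlet | ✗ | above |

Table 1: Which kernels distinguish everything they identify.

## 4 Stability of Popular Graph Kernels

A *degree problem* assigns demands in $\{0,\dots,d\}$ either to one vertex set, with even sum, or to two disjoint sets, with equal sums. Its *size* $e$ is half the total demand. A *partial solution* is a graph on the set, or a bipartite graph between the two sets, whose degrees do not exceed the demands. It is a *solution* if it has $e$ edges.

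**Lemma 4.1.** *A degree problem of size $e\ge2d^3$ has a solution. In any solvable degree problem, a partial solution with $e-s$ edges is within $(4d^2-1)s$ modifications of a solution.*

*Proof.* Let $J$ be a partial solution with at least $2d^2$ and fewer than $e$ edges. Choose vertices $u,v$ with unmet demand, on opposite sides in the bipartite case. We allow $u=v$ if its unmet demand is at least two. At most $2d(d-1)$ edges meet $\{u,v\}\cup N(u)\cup N(v)$, so some edge $xy$ avoids this set. In the bipartite case let $x$ be its end opposite to $u$. Replacing $xy$ by $ux$ and $vy$ gains one edge with three modifications.

If $e\ge2d^3$, this process can start from a matching of $2d^2$ edges on vertices of positive demand. This proves the first claim. For the second, let $s\ge1$. If $J$ has at least $2d^2$ edges, the process costs $3s$. Otherwise replace $J$ by any solution, at cost at most $2|E(J)|+s\le(4d^2-1)s$. □

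By a *round-$h$ color* we mean a value of $l^h$ in some graph of degree at most $d$. Such a color $c$ consists of a round-$(h-1)$ color $c^-$ and a multiplicity $c(\beta)$ for each round-$(h-1)$ color $\beta$.

Suppose that round-$h$ colors $c_v$ are assigned to a set of vertices, and let $V_\alpha=\{v:c_v^-=\alpha\}$. For each unordered pair $\alpha,\beta$, possibly equal, give $v\in V_\alpha$ the demand $c_v(\beta)$ and $v\in V_\beta$ the demand $c_v(\alpha)$.

**Lemma 4.2.** *A graph has $l^h(v)=c_v$ for all $v$ if and only if, for each pair $\alpha,\beta$, its edges between $V_\alpha$ and $V_\beta$ meet these demands exactly.*

*Proof.* Necessity is the definition of $l^h$. Conversely, each color determines its predecessors from earlier rounds. For $i<h$, the round-$(i+1)$ predecessor of $c_v$ consists of its round-$i$ predecessor and the round-$i$ predecessors of the colors in its multiset. If the demands are met, this multiset is $\{\!\{c_u^-:u\in N(v)\}\!\}$. By induction, $l^i(v)$ is the round-$i$ predecessor of $c_v$ for all $i\le h$. □

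**Theorem 4.3.** *Let $G$ and $H$ have the same order and degree at most $d$, and let $h\ge1$. At most $2d^3\|\mathrm{wl}_h(G)-\mathrm{wl}_h(H)\|_1$ edge modifications turn $H$ into a graph with histogram $\mathrm{wl}_h(G)$.*

*Proof.* Let the $\ell_1$-distance be $2t$. Identify the vertex sets so that the round-$h$ colors agree outside a set $S$ of $t$ vertices. The colors of $G$ define degree problems, all of which $G$ solves.

Delete from $H$ the at most $dt$ edges meeting $S$, and call the result $H_0$. The ends of its edges have the same colors in $G$ and in $H$. So $H_0$ splits into partial solutions of these problems. The total unmet demand is at most $dt$ on $S$ and at most $dt$ outside $S$. Thus at most $dt$ edges are missing. By Lemmas 4.1 and 4.2, a total of $dt+(4d^2-1)dt=4d^3t$ modifications suffices. □

**Theorem 4.4.** *The kernel $\kappa^h_{\rm WL}$ is stable. If $D$ is the number of round-$h$ colors, it distinguishes every identified property with*
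$$\delta=\frac{\varepsilon^2}{32\,d^4(h+1)D}.$$

*Proof.* Let $G\in\mathcal P_n$, let $H$ be $\varepsilon$-far, and let $x,y$ be their round-$h$ histograms. Since $x$ determines the feature vector $\phi(G)$, every graph with histogram $x$ lies in $\mathcal P$. Theorem 4.3 gives $\|x-y\|_1>\varepsilon n/(2d^2)$.

For every real $t$ we have $\|x-ty\|_1\ge|1-t|n=\|ty-y\|_1$. Therefore
$$\|x-y\|_1\le2\|x-ty\|_1\le2\sqrt D\,\|\phi(G)-t\phi(H)\|_2 .$$
As $\|\phi(G)\|_2\le n\sqrt{h+1}$, the angle $\theta$ between the feature vectors satisfies $\sin\theta\ge\varepsilon/(4d^2\sqrt{(h+1)D})$. Finally, $\cos\theta\le1-\frac12\sin^2\theta$. □

Stability need not pass to a kernel with fewer features, so walks require a further argument.

**Theorem 4.5.** *The $k$-step random walk kernel is stable.*

*Proof.* We have $(w_0,\dots,w_k)=M\,\mathrm{wl}_k$ for an integer matrix $M$. Let $G\in\mathcal P_n$, let $H$ be $\varepsilon$-far, and let $x,y$ be their round-$k$ histograms. Then $t=\|M(x-y)\|_1\ge1$. Implied constants below depend only on $d$ and $k$.

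For an integer vector $z$, put $e_{\alpha\beta}(z)=\sum_{c^-=\alpha}z_c\,c(\beta)$. Call $z$ *balanced* if $e_{\alpha\beta}=e_{\beta\alpha}$ and $e_{\alpha\alpha}$ is even for all $\alpha,\beta$. Histograms are balanced. The pairs $(u,Mu)$ with $u$ balanced form a lattice. By Gordan's lemma, its intersection with each closed orthant is a finitely generated monoid. Hence
$$x-y=\sum_j a_ju_j$$
with positive integers $a_j$, where the pairs $(u_j,Mu_j)$ are distinct members of a fixed finite set and lie in one orthant. In particular, the $a_j$ with $Mu_j\ne0$ sum to at most $t$.

Let $R=4d^3$. Set $a_j'=R$ if $Mu_j=0$ and $a_j>2R$, and $a'_j=a_j$ otherwise. The vector $z=y+\sum_j a_j'u_j$ is balanced and lies coordinatewise between $x$ and $y$. It satisfies $Mz=Mx$ and $\|z-y\|_1=O(t)$.

If $z_c\ne x_c$, then some $u_j$ with $a'_j\ne a_j$ is nonzero at $c$. According to its sign, $z_c\ge y_c+R$ or $z_c\ge x_c+R$. So each degree problem defined by $z$ either has the same positive demands as in $G$ or has size at least $2d^3$. By Lemmas 4.1 and 4.2, $z$ is the histogram of a graph.

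All graphs with histogram $z$ lie in $\mathcal P_n$, so Theorem 4.3 gives $t=\Omega(\varepsilon n)$. The feature vectors divided by $n$ lie in a bounded subset of the hyperplane with first coordinate $\sqrt{\lambda_0}$. There, a constant distance implies a constant angle. □

## 5 Motif Counts that Destroy Stability

The main result of this section is Theorem 5.7. Color refinement can verify that a suitably labeled graph covers a fixed graph $B$. We construct $B$ so that one equation in $f$ forces prescribed permutations in the cover to commute. The difficulty is that patterns with opposite signs may cancel. We therefore make one pattern far more frequent than the other cyclic patterns, and show that their losses in any cover are controlled by its loss.

### 5.1 Covers

An *$m$-cover* of $B$ is a graph $H$ with a homomorphism to $B$ that is bijective on neighborhoods and whose fibers all have size $m$. Lifting a walk of $B$ gives a bijection between the fibers over its ends, called its *transport*.

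For a closed walk $c$, let $\mathrm{mov}(c)$ be the number of points moved by its transport. This number is unaffected by the starting point, the direction and backtracking. It is subadditive under concatenation.

For connected $F$, a lift of a homomorphism $\varphi\colon F\to B$ is determined by the image of one vertex. So $\mathrm{loss}(\varphi)=m-\#\{\text{lifts of }\varphi\}$ is nonnegative. It vanishes if the images of all cycles of $F$ have trivial transport, and in particular if $F$ is a tree. For every closed walk $c$ of $F$,
$$\mathrm{mov}(\varphi(c))\le\mathrm{loss}(\varphi)\le\sum_{\text{cycles }c'\subseteq\varphi(F)}\mathrm{mov}(c').\tag{1}$$
The first inequality holds because distinct lifts give distinct fixed points. For the second, take the $m$ lifts of a spanning tree of $\varphi(F)$. An edge with fundamental cycle $c'$ fails to extend exactly $\mathrm{mov}(c')$ of them.

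### 5.2 A Graph Dominated by One Pattern

Fix a cyclic $f$. The function $\hom(F,\cdot)$ determines $F$ up to isomorphism [Lovász, 2012, Theorem 5.29]. For connected $F$ it is additive over disjoint unions. A disjoint union with suitable multiplicities therefore gives a graph $X_0$ on which all patterns have different counts. We call its vertices *letters*.

Form $X$ by adding $q$ vertices, called *blanks*, each adjacent to all vertices including itself. Then $\hom(F,X)$ is a polynomial in $q$ with constant term $\hom(F,X_0)$. We take $q$ sufficiently large in terms of $f$. In particular, these values are distinct. Let $F_0$ be the cyclic pattern with the largest value. In this subsection, implied constants depend only on $f$.

Let $N$ be a multiple of $\hom(F_0,X)$. Choose words $t_v\in V(X)^N$, $v\in V(F_0)$, whose $N$ columns list every homomorphism $F_0\to X$ equally often. For $U\subseteq V(F_0)$, a tuple of words $(x_v)_{v\in U}$ is *typical* if it has the same multiset of columns as $(t_v)_{v\in U}$ when all blanks are regarded as equal.

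For an assignment $a$ of letters to $S\subseteq V(F_0)$, let $n_S(a)$ count the columns of $(t_v)$ that show $a$ on $S$. It is zero unless $a$ is a homomorphism of $F_0[S]$. In that case $a$ can be extended by arbitrary blanks, so
$$n_S(a)=(1+O(1/q))\,Nq^{-|S|}.\tag{2}$$
By inclusion–exclusion, a tuple indexed by $U$ is typical exactly when it has these counts for all $S\subseteq U$.

Define a graph $A$ with a part $A_v$ for each $v\in V(F_0)$, consisting of the words typical for $\{v\}$. For $uv\in E(F_0)$, join the typical pairs in $A_u\times A_v$. The natural map $A\to X^N$ is a homomorphism and is at most $\ell$-to-one.

A *face* is a typical tuple indexed by $V(F_0)$. Each face is a homomorphism $F_0\to A$. The set $\mathcal O$ of faces contains all column rearrangements of $(t_v)$, whose number is a largest multinomial coefficient. Hence, for each pattern $F$,
$$\hom(F,A)\le\ell^\ell\hom(F,X)^N,\qquad|\mathcal O|\ge\frac{\hom(F_0,X)^N}{(N+1)^{\hom(F_0,X)}}.\tag{3}$$

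Let $\Gamma$ be the group generated by the column permutations and by the transpositions of two words in one part that differ only in the choice of blanks. It acts on $A$ by automorphisms, and $\mathcal O$ is a single orbit.

A closed walk $(x_i)_{i\in\mathbb Z_L}$ in $A$ is *thin* if, in each column, the positions carrying letters are contained in some $\{i,i+1\}$.

**Lemma 5.1.** *Let $(x_i)$ be a thin closed walk of length $5\le L\le2\ell+1$, with $x_i\in A_{v_i}$. There is a face $y$ that, for every $i$, remains a face when $y_{v_i}$ is replaced by $x_i$, and also when $y_{v_i},y_{v_{i+1}}$ are replaced by $x_i,x_{i+1}$.*

*Proof.* In a thin walk, the number of columns of each kind is determined by the sequence $(v_i)$ and the counts $n_S(a)$ for vertices and edges. So two thin walks over $(v_i)$ differ only by a column permutation and the choice of blanks. It suffices to construct one such walk together with $y$.

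Index the required words by $I=V(F_0)\sqcup\mathbb Z_L$. A *cell* is the set $V(F_0)$, or a set obtained from it by replacing $v_i$ by $i$, or $v_i,v_{i+1}$ by $i,i+1$. Let $a$ assign letters to $S\subseteq I$. If $S$ lies in a cell, put $n(S,a)=n_S(a)$, reading $i$ as $v_i$. Otherwise put $n(S,a)=0$. Define the integers
$$e(S,a)=\sum_{(S',a')\text{ extending }(S,a)}(-1)^{|S'\setminus S|}\,n(S',a').$$
If $n(S,a)=0$, all terms vanish. Otherwise, by (2), the term $S'=S$ has order $Nq^{-|S|}$, and the $O(1)$ other terms are $O(Nq^{-|S|-1})$. Thus $e(S,a)\ge0$ for large $q$.

Take $e(S,a)$ columns that show $a$ on $S$ and blanks elsewhere. By Möbius inversion, exactly $n(S,a)$ columns show $a$ on $S$. In particular, there are $N$ columns, and every cell is typical. The letters of each column lie in a cell, so the words indexed by $\mathbb Z_L$ form a thin closed walk. □

For a 2-connected block $K$ of $F_0$, that is, a block other than a bridge, let $A_K$ be the subgraph of $A$ induced by the parts belonging to $K$.

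**Lemma 5.2.** *Let $(x_i)$ be a closed walk of length at most $8\ell$ in $A_K$. There are a vertex $z$ and walks $P_i$ in $A_K$ from $x_i$ to $z$, of lengths between $2$ and $\ell$, such that each closed walk formed by $P_i$, the edge $x_ix_{i+1}$ and $P_{i+1}$ is thin.*

*Proof.* Choose walks of such lengths in $K$ from the parts of the $x_i$ to a common vertex. We construct new words over these walks, with a shared last word $z$. Initially they are blank. By (2), each new word needs $\Theta(N/q)$ occurrences of every letter. Each new edge needs prescribed pairs of letters in $O(N/q^2)$ columns.

For the first edge of $P_i$, use columns in which $x_i$ has the required letter and $x_{i-1},x_{i+1}$ are blank. There are enough of them, since the second condition excludes only $O(N/q^2)$ of the occurrences of a letter in $x_i$.

For every other new edge, use fresh columns, meaning columns that are still blank in all words. Then supply the missing letters of each new word, again in fresh columns. The numbers of missing letters are nonnegative, because edges have supplied only $O(N/q^2)$ per word. Fresh columns do not run out, because only $O(N/q)$ columns are ever used.

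All words and edges are now typical. Consider the closed walk formed with $P_i$ and $P_{i+1}$. A column with letters in both $x_i$ and $x_{i+1}$ is used by neither first edge. A column with a letter in exactly one of them has at most one further letter on this walk, at the next vertex of the corresponding $P_j$. In every other column, the letters on this walk lie within one new edge. So the walk is thin. □

### 5.3 Forcing Permutations to Commute

Fix $r\ge1$. Let $\Theta$ consist of $r$ cycles of length $2\ell$ that share one vertex, with a loop added at every vertex. Put
$$Y=\Theta\times\Theta,\qquad B_0=Y\times A.$$
The graph $B_0$ is simple and has minimum degree at least two. The group $\Gamma$ acts on it through $A$. A closed walk in $Y$ or $B_0$ is *contractible* if its two projections to $\Theta$ are null-homotopic when loops are ignored. Every closed walk of length at most $\ell$ is contractible.

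Given a cover of $B_0$, let $\mu(c)$ be the average of $\mathrm{mov}(gc)$ over $g\in\Gamma$. It inherits the invariance and subadditivity of $\mathrm{mov}$. A homomorphism $\psi\colon F_0\to Y$ and a face $T$ define a homomorphism $(\psi,T)\colon F_0\to B_0$. Put
$$\mu^*=\max_\psi\frac1{|\mathcal O|}\sum_{T\in\mathcal O}\mathrm{loss}(\psi,T).$$
By (1) and the transitivity of $\Gamma$ on $\mathcal O$, the image under $(\psi,T)$ of any closed walk of $F_0$ has $\mu\le\mu^*$.

**Lemma 5.3.** *There is a constant $C$, independent of $N$ and of the cover, such that $\mu(c)\le C\mu^*$ for every contractible closed walk $c$ of length at most $8\ell$ in any $Y\times A_K$.*

*Proof.* Write $c=(w_i,x_i)_i$. First consider a thin walk $(x_i)$ of length $5\le L\le2\ell+1$, with all $w_i$ adjacent to one vertex $o$ of $Y$. Take $y$ from Lemma 5.1 and give its words the $Y$-coordinate $o$. All faces in that lemma become homomorphisms of the form $(\psi,T)$.

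There is a path from $v_i$ to $v_{i+1}$ in $K$ avoiding the edge between them. Use it to reroute the $i$-th edge of $c$ through $y$, inside the face containing $x_i$ and $x_{i+1}$. Each $x_i$ now lies between two vertices of $y$. Since $K-v_i$ is connected, we can bypass $x_i$ inside the face in which only $x_i$ was substituted. What remains is a closed walk in the face $y$. Each of the $2L$ reroutings changes $\mu$ by at most $\mu^*$. Thus $\mu(c)\le(2L+1)\mu^*$.

Next let $(x_i)$ be any closed walk of length at most $8\ell$, still with all $w_i$ adjacent to $o$. Apply Lemma 5.2 and give the new words the coordinate $o$. Up to conjugation and backtracking, $c$ is a concatenation of at most $8\ell$ walks of the first kind. So $\mu(c)\le8\ell(4\ell+3)\mu^*$.

Finally, let $(w_i)$ be contractible. Lift one of its projections to a closed walk in the rooted universal covering tree, with loops added. Moving a position that is farthest from the root to its parent keeps it a closed walk. Repeating this for both projections makes $(w_i)$ constant after a number of moves bounded independently of $N$. Keep $(x_i)$ fixed throughout. A move of $w_i$ changes $c$ by a closed walk of length four whose $Y$-coordinates are all adjacent to $w_i$. The previous case applies to these walks and to the final walk. □

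**Proposition 5.4.** *For every cyclic $f$ and every $r$, there are a graph $B$ of minimum degree at least two and closed walks $\alpha_1,\dots,\alpha_r,\beta_1,\dots,\beta_r$ at a vertex $b$ of $B$ such that the following hold for all $m$.*

1. *In every $m$-cover $H$ with $f(H)=mf(B)$, the transport along each $\alpha_i$ commutes with the transport along each $\beta_j$.*
2. *Any permutations $\sigma_i,\tau_j$ of an $m$-element set with $\sigma_i\tau_j=\tau_j\sigma_i$ for all $i,j$ arise as these transports in some $m$-cover $H$ with $f(H)=mf(B)$.*

*Proof.* Partition the edges of $B_0$ into *pieces*: the graphs $Y\times A_K$, and the individual edges lying over bridges of $F_0$. Since free groups are residually finite, there is a finite group $W$ with elements $g_{p,\Pi}$, one for each vertex $p$ of each piece $\Pi$, that satisfy no nontrivial reduced relation of length at most $2\ell$.

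Let $B$ have vertex set $V(B_0)\times W$. For each piece $\Pi$ and each $k\in W$, place a copy of $\Pi$ on the vertices $(p,kg_{p,\Pi})$. Then $B$ is a $|W|$-cover of $B_0$.

Every cycle of length at most $\ell$ in $B$ lies in one copy of a piece. Otherwise, split it into maximal segments lying in copies of $\Pi_1,\dots,\Pi_j$, with junctions over $p_1,\dots,p_j$. Consecutive pieces differ, and so do consecutive $p_i$. Then $\prod_i g_{p_i,\Pi_i}^{-1}g_{p_{i+1},\Pi_i}=1$ is a forbidden relation.

Fix one copy $\Pi^*$ of some $Y\times A_K$. In it, let $\alpha_i$ traverse the $i$-th cycle of the first factor $\Theta$, rest at the shared vertex in the second, and oscillate along a fixed edge of $A_K$. Define $\beta_j$ with the two factors $\Theta$ exchanged.

*Claim 1.* Let $H$ be an $m$-cover of $B$. It is also a cover of $B_0$, which defines $\mu$ and $\mu^*$. Put
$$L_F=m\hom(F,B)-\hom(F,H)=\sum_{\varphi\colon F\to B}\mathrm{loss}(\varphi).$$
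Each $(\psi,T)$ maps every cycle of $F_0$ into a piece, so it has $|W|$ lifts to $B$. Their losses sum to $\mathrm{loss}(\psi,T)$. Hence
$$L_{F_0}\ge|\mathcal O|\,\mu^*.\tag{4}$$

For any pattern $F$, we bound $L_F$ by (1). Let $\varphi\colon F\to B$ project to $\varphi_0\colon F\to B_0$. A cycle $c$ in $\varphi(F)$ projects isomorphically onto a cycle $c_0$ of $\varphi_0(F)$ inside some $Y\times A_K$. At most $\ell$ lifts of $\varphi_0$ have an image containing a given $c$, because a lift is determined by one value. Moreover, the values $\mathrm{mov}(c)$ over the lifts $c$ of $c_0$ sum to $\mathrm{mov}(c_0)$. Thus
$$L_F\le\ell\sum_{(\varphi_0,c_0)}\mathrm{mov}(c_0),$$
where the sum ranges over all $\varphi_0$ and all cycles $c_0$ of its image that lie in a piece. This set of pairs is $\Gamma$-invariant, so we may replace $\mathrm{mov}$ by $\mu$. Lemma 5.3 and (3) give
$$0\le L_F\le C'\hom(F,X)^N\mu^*,\tag{5}$$
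with $C'$ independent of $N$ and $H$.

Trees have $L_F=0$. By (4) and (5),
$$|mf(B)-f(H)|\ge\Bigl(|c_{F_0}||\mathcal O|-C'\sum_{\text{cyclic }F\ne F_0}|c_F|\hom(F,X)^N\Bigr)\mu^*.$$
By (3) and the choice of $F_0$, we can fix $N$ so that the bracket is positive. Then $f(H)=mf(B)$ forces $\mu^*=0$. The commutator of $\alpha_i$ and $\beta_j$ projects to a contractible walk of length $8\ell$. Its transport is trivial by Lemma 5.3.

*Claim 2.* In the first factor $\Theta$, label one edge of the $i$-th cycle by $\sigma_i$ in the direction of $\alpha_i$, and by $\sigma_i^{-1}$ in reverse. Label all other edges and loops by the identity. Do the same with the $\tau_j$ in the second factor. Give each directed edge of $\Pi^*$ the product of its two labels, and all other edges of $B$ the identity.

Because the two families commute, these permutations define a cover in which contractible closed walks of $\Pi^*$ have trivial transport. So all cycles of length at most $\ell$ in $B$ have trivial transport. By (1), every $L_F$ vanishes. □

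### 5.4 An Identified Property that Is Hard to Test

We encode vertex labels by the lengths of pendant paths, called *tails*. Let $H^+$ be $H$ with a tail of $\ell$ new vertices at every vertex, and put $f^+(H)=f(H^+)$.

**Lemma 5.5.** *If $f$ is cyclic, then $f^+$ is a cyclic motif parameter. Extending a tail of at least $\ell$ vertices by one vertex changes $f$ by a constant depending only on $f$.*

*Proof.* A vertex of $H^+$ has a foot in $H$ and a height. Classify the homomorphisms $F\to H^+$ by their height functions. An edge of $F$ either has both ends at height zero and is mapped to an edge of $H$, or has ends of consecutive heights with the same foot. So each class is counted by $\hom(F',H)$, where $F'$ arises by contracting the edges of the second kind. Parallel edges are merged, and a loop makes the count zero.

Contractions preserve trees, and proper contractions reduce the order. Hence a cyclic pattern of largest order keeps its coefficient. For the last statement, a homomorphism that uses the new leaf has its image in the last $\ell$ vertices of the tail. □

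We use two published results.

- For every prime $p\equiv1\pmod4$ and $r=(p+1)/2$, there are arbitrarily large groups $Q$ with generators $s_1^{\pm1},\dots,s_r^{\pm1}$ whose $2r$-regular Cayley graph has second eigenvalue at most $2\sqrt p$ [Lubotzky *et al.*, 1988].
- Consider a regular graph with normalized second eigenvalue at most $\lambda$, and a binary linear code $C_0$ of relative distance at least $\delta_0>\lambda$. The edge labelings that show a word of $C_0$ at every vertex form a code of relative distance at least $(\delta_0-\lambda)^2$ [Sipser and Spielman, 1996].

Fix $p$ large. Then we may take $\lambda=1/400$, and the Gilbert–Varshamov bound gives $C_0\subseteq\mathbb F_2^{2r}$ of codimension at most $r/10$ and relative distance at least $1/200$.

For permutations $\sigma_1,\dots,\sigma_r$ of a set $\Omega$, call $x\colon\Omega\to\mathbb F_2^r$ *valid* if
$$\bigl(x(g)_1,\dots,x(g)_r,\;x(\sigma_1^{-1}g)_1,\dots,x(\sigma_r^{-1}g)_r\bigr)\in C_0\quad\text{for all }g\in\Omega.$$
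Write $m=|Q|$, $\lambda_i(g)=s_ig$ and $\rho_i(g)=gs_i$. The valid labelings for $(\lambda_i)$ form a linear code $C_Q$ of length $rm$, codimension at most $rm/10$, and relative distance at least $\delta_1=400^{-2}$.

The eigenvalue bound also shows that at least $\frac r2\min(|U|,m-|U|)$ edges leave any $U\subseteq Q$. Their number is $2\sum_i|\lambda_iU\setminus U|$. Hence
$$\max_i|\lambda_iU\setminus U|\ge\tfrac14\min(|U|,m-|U|).\tag{6}$$
The next lemma is a version of the rigidity arguments cited in Section 1.1.

**Lemma 5.6.** *Let $\eta\le1/20$. Let $\sigma_i,\tau_j$ be permutations of $Q$ with $\sigma_i\tau_j=\tau_j\sigma_i$ for all $i,j$, differing from $\lambda_i,\rho_j$ respectively on at most $\eta m$ points each. Then some permutation $\pi$ moving at most $8\eta m$ points satisfies $\sigma_i\pi=\pi\lambda_i$ for all $i$.*

*Proof.* Let $\Lambda$ be the finite group generated by the pairs $(\tau_j,\rho_j)$. For $(\tau,\rho)\in\Lambda$, let $U$ be the set on which $\tau$ and $\rho$ agree. If $g\in U$ and $\sigma_i$ agrees with $\lambda_i$ at both $g$ and $\rho g$, then
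$$\tau\lambda_ig=\sigma_i\tau g=\sigma_i\rho g=\rho\lambda_ig .$$
So $|\lambda_iU\setminus U|\le2\eta m$. By (6), either $|U|\le8\eta m$ or $|U|\ge(1-8\eta)m$. Multiplication by a generator decreases $|U|$ by at most $\eta m$. Starting from the identity, we see that the second alternative always holds.

By averaging, there is a $g_0$ such that at least a $(1-8\eta)$-fraction of the orbit $O=\Lambda(g_0,g_0)\subseteq Q\times Q$ lies on the diagonal. In particular, $|O|<2m$. For each projection of $O$, all nonempty fibers have the same size. The second projection is onto $Q$, so $|O|=m$. The first has more than $m/2$ values, so it is bijective too.

Thus $O=\{(\pi g,g):g\in Q\}$ for a permutation $\pi$ that moves at most $8\eta m$ points and satisfies $\tau_j\pi=\pi\rho_j$. Now $\pi^{-1}\sigma_i\pi$ commutes with all right translations, so it is a left translation. It agrees with $\lambda_i$ on at least $(1-17\eta)m>0$ points, and therefore equals $\lambda_i$. □

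**Theorem 5.7.** *For every cyclic motif parameter $f$, there are $d$, $h_0$, $\varepsilon>0$ and a property $\mathcal P$ of graphs of degree at most $d$ such that*

1. *$\kappa_f^h$ identifies $\mathcal P$ for all $h\ge h_0$;*
2. *every $\varepsilon$-tester for $\mathcal P$ needs $\Omega(n)$ queries for infinitely many $n$;*
3. *no local kernel has a margin at $\varepsilon$ for $\mathcal P$. This includes all kernels $\kappa_f^h$ and all $k$-disc kernels.*

*Proof.* Apply Proposition 5.4 to $f^+$ and the $r$ fixed above. Let $H$ be an $m$-cover of $B$, and let $x$ label the fiber over $b$ by elements of $\mathbb F_2^r$. The *symbol* of a vertex is its image in $B$, together with its label if it has one.

Number the $s$ possible symbols by $\ell,\dots,\ell+s-1$. Give each vertex of $H$ exactly $\ell+s$ private new vertices. As many of them as its symbol's number form its tail, and the others stay isolated. Call the result $G(H,x)$. Its order is $n=m|V(B)|(\ell+s+1)$. Its degree is at most $d$, the maximum degree of $B$ plus one.

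Let $\mathcal P$ consist of the graphs $G(H,x)$ such that

- $f^+(H)=mf^+(B)$,
- $x$ is valid for the transports along the $\alpha_i$, and
- the Hamming weight $|x|$ is divisible by $3$.

*Identification.* Let $G(H,x)\in\mathcal P$, and let $G'$ have the same values of $\mathrm{wl}_h$ and $f$. Consider the following conditions.

- Every vertex of degree one or two lies on a tail of admissible length attached to a vertex of degree at least three.
- Every vertex of degree at least three carries exactly one tail.
- On the subgraph induced by the vertices of degree at least three, the symbols define a homomorphism to $B$ that is bijective on neighborhoods.
- The labels are valid.

Each is visible in balls of bounded radius in the universal cover. So $G'$ satisfies them if $h$ is large. The histogram also gives the number of vertices with each symbol and the number of isolated vertices. Hence $G'=G(H',x')$ for an $m$-cover $H'$ and a valid $x'$ with $|x'|=|x|$.

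By Lemma 5.5 and additivity, $f(G(H,x))-f^+(H)$ depends only on the symbol counts. So $f^+(H')=f^+(H)$, and $G'\in\mathcal P$.

*Far instances.* Take a group $Q$ as above. Let $H$ be the cover from Proposition 5.4(2) with transports $\lambda_i,\rho_j$. For $x\in C_Q$, write $G_x=G(H,x)$. If $3$ divides $|x|$, then $G_x\in\mathcal P$. We claim that otherwise $G_x$ is $\varepsilon$-far from $\mathcal P$, for an $\varepsilon$ independent of $Q$.

Suppose that at most $\varepsilon dn$ modifications turn $G_x$ into $G(H',x')\in\mathcal P$. The orders agree, so $H'$ is an $m$-cover. Its transports $\sigma_i,\tau_j$ commute by Proposition 5.4(1).

The symbol of a vertex over $b$ and its $2r$ transports can be read from a ball of constant radius. Only $O(\varepsilon m)$ of these balls are touched by a modification. Identify the two fibers over $b$ by a bijection that fixes their intersection. Then $\sigma_i,\tau_j,x'$ agree with $\lambda_i,\rho_j,x$ outside $\eta m$ points, where $\eta=O(\varepsilon)$.

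Choose $\varepsilon$ so that $9\eta<\delta_1$, and take $\pi$ from Lemma 5.6. Then $x'\circ\pi$ lies in $C_Q$ and differs from $x$ in at most $9\eta rm$ bits. So it equals $x$. But its weight is $|x'|$, which is divisible by $3$. This contradiction proves the claim.

*Queries.* Choose $x\in C_Q$ uniformly. With a fixed numbering of the vertices, each query to $G_x$ can be answered by revealing one label $x(g)$. Fix the coins of a tester that makes at most $m/10$ queries. Given the revealed labels, $x$ is uniform on an affine subspace of $\mathbb F_2^{rm}$ of codimension at most $rm/5$.

Let $\omega=e^{2\pi i/3}$. Every Fourier coefficient of $x\mapsto\omega^{|x|}$ is a product of $rm$ factors $(1\pm\omega)/2$. The average of this function over the subspace is a signed sum of at most $2^{rm/5}$ coefficients. Its modulus is therefore at most
$$\bigl(2^{1/5}\sqrt3/2\bigr)^{rm}=o(1).$$
So $|x|\bmod3$ is asymptotically uniform, whatever the tester has seen. The acceptance probabilities conditioned on $|x|\equiv0$ and on $|x|\equiv1$ differ by $o(1)$, whereas correctness requires a difference of at least $1/3$. Hence more than $m/10=\Omega(n)$ queries are needed for large $Q$.

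The third statement follows from Lemma 3.2. □

**Corollary 5.8.** *For a motif parameter $f$, the following are equivalent.*

1. *The parameter $f$ is acyclic.*
2. *The kernel $\kappa^h_f$ is stable for all $h\ge\ell$.*
3. *For all $d,h,\varepsilon$, every property identified by $\kappa^h_f$ has an $\varepsilon$-tester with $O(1)$ queries.*
4. *The same holds with $o(n)$ queries.*

*Proof.* If $f$ is acyclic and $h\ge\ell$, then $f$ is a linear function of $\mathrm{wl}_h$ [Dvořák, 2010]. So $\kappa^h_f$ identifies the same properties as $\kappa_{\rm WL}^h$, and its feature vectors have norm $O(n)$. The proof of Theorem 4.4 gives statement 2. Statement 3 follows from statement 2 by Lemma 3.2, since increasing $h$ preserves identification. It implies statement 4, which implies statement 1 by Theorem 5.7. □

## 6 Testing and Learning

Consider message passing networks with $h$ layers, constant initial features, and arbitrary update and readout functions. Their outputs depend only on $\mathrm{wl}_h$ [Morris *et al.*, 2019], even if a different network is used for each $n$. For a suitable $h$, the same holds for the truth value of any sentence of two-variable counting logic [Cai *et al.*, 1992]. The next result therefore applies to all properties defined in either way.

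**Corollary 6.1.** *Fix $d$ and $h$, and let $\kappa^h_{\rm WL}$ identify $\mathcal P$. Then $\mathcal P$ has an $\varepsilon$-tester with $O(\varepsilon^{-2})$ queries. On $n$-vertex graphs that either have $\mathcal P$ or are $\varepsilon$-far from it, the 1-nearest neighbor classifier for $\hat\kappa^h_{\rm WL}$ attains any fixed error probability with a number of examples independent of $n$ and $\mathcal P$.*

*Proof.* By Theorem 4.3, the color frequencies of members and of $\varepsilon$-far graphs have $\ell_1$-distance more than $\varepsilon/(2d^2)$. Sampling $O(d^4D/\varepsilon^2)$ vertices estimates the frequencies to within a third of this gap, and each color is found with constantly many queries.

Theorem 6.2 of Kriege *et al.* [2018] bounds the required number of examples in terms of the margin, the dimension of the feature space and the error probability alone. Theorem 4.4 supplies the margin. □

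## 7 Conclusion

For color refinement on bounded-degree graphs, exact expressivity already implies a margin, testability and learnability. One additional motif count with a cyclic pattern is enough to lose both the margin and testability.

The degree bound and depth in Theorem 5.7 depend on $f$ and are very large. Their smallest possible values remain to be determined, even for the triangle count. Our results also leave open parameters with disconnected patterns, and the stability of the geometric random walk kernel.
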